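# Learning Substitutable Plane Graph Grammars in Fixed-Parameter Time from Polynomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eyraud, Janodet, Oates and Papadopoulos proved that substitutable plane graph languages are identifiable in the limit from positive data. Their learner is exponential in general, and polynomial only under a restriction on the number of patterns in the graphs of the language. We remove this restriction. Let $r$ bound the ranks of the non-terminals of the target grammar. We give a learner that runs in time $2^{O(r^2\log r)}m^{O(1)}$ on samples of size $m$, with characteristic sets polynomial in the size and the thickness of the target. The degrees of both polynomials are absolute constants. If $r$ is unknown, the whole class is learnable in time $m^{O(1)}$, the factor that depends on $r$ being moved to the data. Unless $\mathcal P=\mathcal{NP}$, no learner is polynomial in $r$ for both time and data.

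**Keywords:** Plane graphs, graph grammars, distributional learning, parameterized complexity.

## 1. Introduction

A language is substitutable when two fragments that share one context share all their contexts. Clark and Eyraud [2] showed that context-free string languages with this property can be learned from positive data in polynomial time. Their learner examines every substring of the sample. This strategy is much more expensive on graphs, which may have exponentially many fragments.

Eyraud, Janodet, Oates and Papadopoulos [5] introduced *Plane Graph Grammars* (PGG), whose rules replace faces by plane graphs, and proved that the substitutable languages they generate are identifiable in the limit. Their running time is polynomial when the target has *polynomial rank*, meaning that its graphs have polynomially many patterns of each boundary length. The degree then depends on the target. Moreover, the assumption already fails for towers of triangular prisms (Example 5.2).

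A simple remedy is to enumerate only the patterns whose boundary has length at most $r$, where $r$ bounds the ranks of the non-terminals. This costs $m^{O(r)}$ on a sample of size $m$. Bounding the interface in this way is the usual approach in distributional learning [19], and the most recent results we know of have the same form. Shoudai, Matsumoto, Suzuki and Uchida [16] learn graph languages of bounded degree using membership queries, with an exponent that grows with the interface rank. Kuriyama [13] learns multiple context-free languages from positive data, with an exponent that grows with the fan-out.

We take $r$ out of the exponent for the entire class studied in [5]. Let the target be in binary normal form, as in [5], with size $s$ and thickness $\tau$. We prove the following.

- Given $r$, the target is identified in time $2^{O(r^2\log r)}m^{O(1)}$ from a characteristic set of size $(s\tau)^{O(1)}$.
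- Given nothing but the sample, it is identified in time $m^{O(1)}$ from a characteristic set of size $2^{O(r^2\log r)}(s\tau)^{O(1)}$.
- The dependence on $r$ cannot be made polynomial unless $\mathcal P=\mathcal{NP}$.

No queries are used, and nothing is assumed about degrees, numbers of patterns or ambiguity.

The proof rests on a dichotomy. If the language has many more small graphs than the sample, then a few examples can encode the relevant patterns, in a way that survives the addition of other examples. Otherwise the learner has the time to compute all the small graphs of the language. In that case either exhaustive search is affordable too, or the language is so sparse that its graphs consist of a few periodic regions, which can be located.

Several ideas are borrowed. The hypothesis grammar is that of [2, 5], restricted to selected patterns, and the use of thickness follows [18]. Passing information through the choice of examples is a known issue in teaching models [9, 11]. We do it with the expanders of [10]. Exchanging time for data goes back to Pitt [15]. Our periodicity lemma is an analogue of the theorem of Fine and Wilf [6], and our description of sparse languages is inspired by bounded context-free languages [8].

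Section 2 deals with plane graphs and their periodic regions, and Section 3 with grammars. Section 4 gives two algorithms used by the learner. Section 5 contains the learning theorem and the lower bound, and Section 6 is a discussion. The structure of sparse languages is established in Appendix A.

## 2. On plane graphs and their periodic regions

A graph generated by a PGG consists of a plane graph whose faces are bounded by simple cycles, together with pendant trees inside its inner faces. It is convenient to treat these trees as labels.

Thus a *graph* is a finite connected loopless plane graph in which every face is bounded by a cycle. Cycles and paths are always simple. We allow parallel edges, since gluing may create them. Languages of simple graphs are a special case.

Each edge has two *darts*, one per direction, and a dart belongs to the face on its left. We write $\theta e$ for the reverse of $e$, and $\varphi e$ for its successor in its face. An inner dart carries a binary label, which encodes the trees hanging in the corner at its tail. Outer darts carry a reserved label. The *size* of a set of inner faces is its number of darts plus the length of their labels. This agrees with the size used in [5] up to a constant factor.

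Two faces are adjacent if they share an edge. Connectivity and distance between faces refer to this relation. An *embedding* of a set of faces is an injective map on its darts that preserves labels, $\varphi$, and $\theta$ on interior edges. We constantly use *rigidity* [12]: an embedding of a connected set of faces is determined by the image of one dart. In particular, isomorphism tests and canonical codes take polynomial time. Graphs are considered up to isomorphism.

### 2.1. Discs and contexts

Cycles are oriented counterclockwise unless stated otherwise, and an *anchor* is a distinguished first dart. An anchored cycle splits a graph into a *disc* $G$ inside and a *context* $C$ outside, and we write the graph as $C[G]$. Discs are the patterns of [5], and anchors play the role of its gluing functions. A nonempty set of inner faces is the inside of a cycle exactly when it and its complement are connected.

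A family of cycles is *laminar* if their insides are pairwise nested or disjoint. A *parse* is a laminar family that splits the graph recursively in two, down to single faces.

**Lemma 2.1.** Every laminar family can be extended to a parse in polynomial time.

**Proof:**
Add the outer cycle and the boundaries of the faces. If a cycle has more than two children, erase the insides of these children. The resulting disc is 2-connected, so a path through its interior splits it into two discs. Add their boundaries and repeat. □

### 2.2. Rings and strips

We fix an integer $r\ge2$.

**Definition 2.2. (Ring)**
A *ring* is a context whose outer boundary is anchored and has the same length as its hole. The two boundaries may share vertices and edges. The product $RR'$ is obtained by gluing $R'$ in the hole of $R$. A ring is *straight* if it has an inner face and each shared vertex has the same position on both boundaries. These vertices are its *poles*. A ring is *wide* if it is the $(r+2)$-th power of a straight ring of boundary length at most $r$.

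Suppose that a straight ring has at least two poles. Between consecutive poles, its two boundaries either coincide in one edge or bound a disc, which we call an *open cell*. A straight ring with at most one pole is a single *closed cell*. In both cases a cell has two *sides* of equal length, and its outer side $\sigma$ is called a *seam*.

Gluing copies of a cell side to side, in both directions, gives an infinite *strip* $X=X_\sigma$. The shift by one cell is denoted $t=t_\sigma$. A *cut* of $X$ is a path between the two poles in the open case, and a cycle separating the two ends in the closed case. If a cut $P$ precedes a cut $Q$, possibly touching it, then $X[P,Q]$ is the region between them.

A *translation* is an automorphism of $X$ that fixes both ends. Its *size* is the signed size of the region between a cut and its image. This does not depend on the cut, and it is additive. We use three facts.

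**(S1)** Translations act freely on darts, by rigidity. If $X$ has a pole, they shift the sequence of darts around it, so a translation is determined by its size.

**(S2)** Let $Q_1,\dots,Q_k$ be successive cuts between $P$ and $P'$. Inserting $X[Q_i,g_iQ_i]$ along each $Q_i$ turns $X[P,P']$ into $X[P,g_1\cdots g_kP']$. Indeed, one insertion amounts to applying $g_i$ to everything after $Q_i$. The result does not depend on the choice of the $Q_i$.

**(S3)** If the ring is wide and $Q$ is a cut with at most $r$ edges, then $X[Q,tQ]$ is a cell, of the same size as the original one. Indeed, a path from a vertex $z$ to $tz$ that avoids the poles meets $r+2$ disjoint copies of the seam, so $Q$ and $tQ$ share only poles.

In the rest of this section, all cells have size at most $b$, where $b\ge5$.

**Lemma 2.3.** An embedding $\iota$ of $b^4$ consecutive cells of a strip $X$ into a strip $X'$ extends to an isomorphism between their dart structures.

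**Proof:**
The shift $t'$ of $X'$ has at most $b$ orbits of darts. Hence $\iota(t^pe)=t'^a\iota(e)$ for some dart $e$, some $1\le p\le b$ and some $a\ne0$. By rigidity, $\iota t^p=t'^a\iota$ wherever both sides are defined. This identity extends $\iota$ to a map on $X$ that commutes with $\theta$ and $\varphi$. It is onto, since $X'$ is connected.

Let $F$ consist of the first $p$ cells. Its image lies within $b^2$ consecutive cells of $X'$. If two darts have the same image, we may shift them so that one is in $F$ and the other in $t^{pk}F$ with $k\ge0$. Then $k<b^2$, so both are in the original domain of $\iota$, and they are equal. □

### 2.3. Stacks

**Definition 2.4. (Stack)**
A *stack* in a graph is a copy, injective on vertices and darts, of consecutive cells of a strip. It is *maximal* if no further cell can be added at either end. Its *core* is obtained by deleting $b^6$ cells at each end. The *depth* of a face is its distance to the nearest face outside the stack.

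A face in the $j$-th cell from the nearer end has depth between $j$ and $jb$. Two sets of faces *meet* if they share a face.

**Lemma 2.5.** Let $\Pi$ be a maximal stack with at least $b^4$ cells, and let $\Sigma$ be any stack. No end cell of $\Pi$ meets the core of $\Sigma$. If $\Pi$ meets this core, then it contains it, the inclusion extends to an identification of the two strips, and $\mathrm{depth}_\Pi\ge\mathrm{depth}_\Sigma-b^7$.

**Proof:**
Suppose that the last cell $Y$ of $\Pi$ meets the core. The last $b^4$ cells of $\Pi$ have at most $b^5$ faces, so they lie in $\Sigma$. Lemma 2.3 identifies the two strips, and with them their poles. The next translate $Y'$ of $Y$ also lies in $\Sigma$. We show that $Y'$ touches $\Pi$ only along the last side of $Y$, which contradicts maximality.

In the closed case, this side is a cycle separating $Y'$ from $\Pi$. In the open case, any other contact would involve the first side of $\Pi$ away from the poles, so the first cell of $\Pi$ would lie in $\Sigma$. Then the boundary of $\Pi$, hence all of $\Pi$, would lie in the disc $\Sigma$. By rigidity, the identification of the strips would agree with the inclusion on all of $\Pi$, and this excludes the contact.

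The core is connected, so $\Pi$ contains it as soon as it meets it. Lemma 2.3 then identifies the strips. Finally, a face outside $\Pi$ is outside the core, so its depth in $\Sigma$ is at most $b^7$. □

### 2.4. Pumping systems

**Definition 2.6. (System)**
A *$b$-system* consists of a graph $W$, distinct laminar anchored cycles $\gamma_1,\dots,\gamma_d$ of $W$, and wide rings $D_1,\dots,D_d$ of matching lengths, with $|W|,|D_i|,dr\le b$. For $y\in\mathbb N^d$, its *member* $W(y)$ is obtained by inserting $D_i^{y_i}$ along $\gamma_i$ for every $i$.

Each cell of $D_i$ gives a stack of $y_i$ cells in $W(y)$, called a *run*. There are at most $dr$ runs. Put $E=2b^{14}$ and call $i$ *heavy* if $y_i\ge E$. In that case, the cycle that follows the first $\lfloor y_i/2\rfloor$ copies of $D_i$ is the *middle cycle* of $i$, and its seams are *heavy seams*. The faces along a heavy seam have depth at least $b^{14}$ in its run.

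Given a set $\mathcal S$ of maximal stacks, a *selection* is an inclusion-maximal subfamily whose members have at least $b^{11}$ cells and pairwise disjoint cores.

**Lemma 2.7.** A selection in $W(y)$ has at most $dr$ members. Suppose that a member of $\mathcal S$ with at least $b^4$ cells meets the core of the run of a heavy seam $\sigma$. Then some selected stack contains the faces along $\sigma$ at depth greater than $b^{13}$. Moreover, $\sigma$ is a cut and $t_\sigma$ is a translation of its strip.

**Proof:**
At most $3b^{10}$ faces fail to have depth at least $b^8$ in some run. So the core of a selected stack $\Pi$ contains a face of depth at least $b^8$ in a run. By Lemma 2.5, all such faces of this run have depth greater than $b^7$ in $\Pi$, hence lie in its core. Distinct selected stacks therefore give distinct runs.

By Lemma 2.5, the faces along $\sigma$ have depth at least $b^{14}-b^7$ in the given member of $\mathcal S$, which thus has at least $b^{11}$ cells. Its core meets the core of a selected stack, in which these faces have depth at least $b^{14}-2b^7$. The last assertion is Lemma 2.5 applied to that stack and the run. □

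## 3. The grammars

Every PGG has a binary normal form [5, Section 4.1]. In our notation it reads as follows.

**Definition 3.1. (Plane graph grammar)**
A PGG has ranked non-terminals, some of which are axioms. A *lexical rule* rewrites a non-terminal into a disc with one inner face. A *production* rewrites it into a disc with two inner faces, each anchored and marked with a non-terminal. Boundary lengths must agree with ranks. The *yields* of a non-terminal are the terminal discs derived from it. The language consists of the yields of the axioms, with anchors forgotten.

We fix a target grammar $\mathcal G_*$ without useless non-terminals, and its language $L$. Its *width* $r$ is the largest rank of a non-terminal. Its size $s$ bounds $r$, the number of rules and the size of each rule. Its *thickness* $\tau$ is the largest, over all non-terminals, of the size of a smallest yield. We put $n=3s\tau$, and write $L_\ell$ for the set of graphs of $L$ of size at most $\ell$.

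For each non-terminal $A$, choose a smallest yield $G_A$. For a rule $\rho$, let $H_\rho$ be its right-hand side with each non-terminal $B$ replaced by $G_B$. By induction on size, we may assume that $G_A=H_\rho$ for some rule $\rho$ of $A$.

An *expansion* replaces an occurrence of $G_A$ by $H_\rho$, where $\rho$ is a rule of $A$. It increases the size by an amount between $0$ and $n$. Reading a derivation from the top shows that every yield of $A$ is obtained from $G_A$ by expansions.

Let $C_A$ be a smallest context derived around $A$ from an axiom. It is trivial when $A$ is an axiom, and its size is at most $s\tau$. For a rule $\rho$ of $A$, the graph $W_\rho=C_A[H_\rho]$ belongs to $L_n$. Let $\Gamma_\rho$ consist of the at most three cycles of $W_\rho$ that bound the non-terminals of $\rho$. The graphs $W_\rho$ form the characteristic set of [5].

## 4. Two algorithms on plane graphs

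### 4.1. Computing substitutions

A graph may have $m^{\Omega(r)}$ cycles of length $r$. The substitutions they allow can be computed without listing them.

**Proposition 4.1.** Given graphs $W_1,W_2,W_3$ of total size $m$, one can list in time $r^{O(r)}m^{O(1)}$ all the graphs $C'[G']$ such that $W_1=C[G]$, $W_2=C[G']$ and $W_3=C'[G]$, with boundary length at most $r$.

**Proof:**
We enumerate the length $k\le r$ and the anchors of the three cycles. We also enumerate vertex colourings, so that in one of them the $j$-th vertex of each cycle has colour $j$, for $0\le j<k$. Deterministic colour-coding [1] provides $r^{O(r)}m^{O(1)}$ colourings with this property.

Fix one such choice. In $W_i$, let $\Delta_i$ consist of the anchor and of the darts from a colour $j\ne0$ to the colour $j+1\bmod k$, except the reverse of the anchor. No edge has both darts in $\Delta_i$. Every directed cycle of $\Delta_i$ contains the anchor and has length $k$. A *solution* is a triple of such cycles giving decompositions as in the statement.

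*The isomorphisms are determined.* A *left walk* starts at the anchor and applies $\varphi$ or $\theta$ repeatedly, but never applies $\theta$ so as to arrive at a dart of $\Delta_i$. It cannot enter the left side of a cycle of $\Delta_i$ from the right. So if it ends on the left of such a cycle, it stays there throughout.

Left walks reach every dart. Otherwise, the unreached darts whose reverse is reached would lie in $\Delta_i$ and form the boundary of a set of faces. They would then contain a directed cycle, hence the anchor, which is reached. Right walks are defined symmetrically, from the reverse of the anchor.

Choose a left walk to each dart $e$ of $W_1$, and let $\beta(e)$ be the result of replaying it in $W_3$. Define $\beta'$ from $W_3$ to $W_1$ in the same way. Right walks similarly give maps $\alpha,\alpha'$ between $W_1$ and $W_2$. In every solution, the isomorphism between the copies of $G$ is a restriction of $\beta$, and its inverse is a restriction of $\beta'$. The same holds for $C$, $\alpha$ and $\alpha'$.

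*All solutions give the same graph.* Extend each of these isomorphisms to both darts of the boundary edges, by commutation with $\theta$. Every edge of $W_1$ has a dart $e$ with $\theta e\notin\Delta_1$. If the edge belongs to a copy of $G$, then so does $e$. If it belongs to a copy of $C$, then so does $\theta e$. Hence the extensions given by different solutions agree, and so do their inverses.

We can therefore rename the darts of $W_2$ and $W_3$ so that all these isomorphisms become identities, giving fresh names to the other darts. View a graph as the formal sum of its faces, each a cyclic word of labelled darts. Then $C'[G']=W_2+W_3-W_1$, whatever the solution.

*A solution can be found.* Consider a cycle $\gamma$ of $\Delta_1$ with the outer face on its right. We require that, on its left side, $\beta'\beta$ be the identity and $\beta$ preserve labels, $\varphi$, and $\theta$ on interior edges. We also require that $\beta$ send the darts of $\gamma$ to darts of $\Delta_3$ with the same colours.

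These conditions are necessary. They imply that $\beta(\gamma)$ is a cycle of $\Delta_3$. Since $\beta$ is injective on the left side of $\gamma$, and both left sides are connected, it maps one isomorphically onto the other. We impose the symmetric conditions on $\alpha$.

Each possible violation either forbids a dart on $\gamma$ or forces a face to lie on a given side. For the condition on edges, note that if $\theta e\notin\Delta_1$, then the edge of $e$ is interior to the left side exactly when $\theta e$ is on the left. The side of a face is given by the signed number of crossings of $\gamma$ with a fixed path of faces from the anchor, a device used in [14]. So the number of misplaced faces is a constant plus a sum of weights over the darts of $\gamma$. It is minimized by a shortest path in $\Delta_1$ minus the anchor and the forbidden darts, which is acyclic. □

### 4.2. Recovering the cycles of a system

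Guessing the middle cycles of a system would cost $|V|^{dr}$ in a member $V$. We find instead other cycles that produce the same graphs.

**Proposition 4.2.** Given $V,r,b,d$, one can list laminar families of $V$ in time $(dr)^{O(dr)}|V|^{2d}(|V|+b)^{O(1)}$, with the following guarantee. Suppose that $V=W(y)$ for a $b$-system with $d$ rings, and that $V$ has a parse whose cycles have length at most $r$. Then some listed family $(\gamma'_i)$, indexed by the heavy $i$, admits rings $D'_i$ such that inserting $D_i'^{\,x_i}$ along each $\gamma'_i$ gives $W(y+x)$, for every $x\ge0$ supported on the heavy indices.

**Proof:**
*Locating the runs.* For a dart $e$ and a vertex $v$, let $P(e,v)$ be the shortest path that starts with $e$ and ends at $v$. Ties are broken lexicographically by the sequence of turns at interior vertices. Whenever two such paths have at most $r$ edges and bound an open cell of size at most $b$, extend this cell to a maximal stack. Compute a selection among these stacks, and stop if it has more than $dr$ members. This takes polynomial time.

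Let $\sigma$ be a heavy open seam, with first dart $e$ and last vertex $v$. The paths from $e$ to $v$ with at most $r$ edges stay within a few cells of $\sigma$, so $P(t_\sigma e,v)=t_\sigma P(e,v)$. By (S3), these two paths bound one of the cells considered. Its translates fill the core of the run, so Lemma 2.7 applies to $\sigma$.

*Moving the seams.* Let $Q_0,Q_1,\dots$ be the successive sides of the cells in the core of a selected stack, and let $u,v$ be its poles. The middle cycles have at most $b$ vertices and $b$ edges in all. So one of $Q_1,\dots,Q_{2b+1}$ avoids them except at $u,v$, and so does one of the corresponding sides at the other end. Let $B$ be the disc between these two sides.

By Lemma 2.5, a heavy seam with an edge in $B$ is a path from $u$ to $v$. A middle cycle can enter $B$ only at $u$ and $v$, and if it lies entirely in $B$ then it has a seam there. Hence the middle cycles meet $B$, apart from its poles, in at most $2d$ paths from $u$ to $v$. By laminarity these paths do not cross, so they are linearly ordered.

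Replace the distinct ones, in order, by $Q_{2b+2},Q_{2b+3},\dots$, and do so in every selected stack. The regions between consecutive paths remain nonempty and keep their side with respect to each cycle. So the new cycles are laminar. Each heavy open seam $\sigma$ has become a side $Q_\sigma$, whose edges are used by no other cycle. By (S2) and (S3), inserting copies of the cells $X_\sigma[Q_\sigma,t_\sigma Q_\sigma]$ along the $Q_\sigma$ has the same effect as inserting the original cells.

For a heavy closed seam, fix one of its edges and a face enclosed by its run. Any cycle of length at most $r$ that contains this edge and encloses this face is a cut near the middle of the run. By (S2) and (S3), it can replace the seam.

*Completing the cycles.* The algorithm enumerates the set of heavy indices, their nesting order, and the sides $Q_\sigma$ with their indices. This makes $(dr)^{O(dr)}$ choices. For each closed seam it also enumerates an edge and a face, which makes at most $|V|^{2d}$ choices.

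For each choice it looks for cycles $\gamma'_i$, nested as prescribed, such that $\gamma'_i$ contains the edges prescribed for $i$ and none prescribed for another index. In the closed case, $\gamma'_i$ must also enclose the prescribed face and have length at most $r$. For the right choice, we have just seen that such cycles exist. Any of them will do: let $D'_i$ consist of the new cells along the new seams, with no face elsewhere along $\gamma'_i$. Inserting these rings changes the graph only along the seams, which are edge-disjoint.

It remains to perform the search. The dual of $V$ has treewidth less than $3r$. Indeed, associate with each split of the parse the faces incident with its three cycles, which have at most $3r/2$ edges together. These sets form a tree decomposition. One of width $O(r)$ can be computed in time $2^{O(r)}|V|^{O(1)}$ [3, Chapter 7].

We seek at most $d$ sets of faces, each connected with connected complement, under constraints on single faces, on single edges and on boundary lengths. We use the standard dynamic programming for connectivity [3, Chapter 7]. For each $i$, a state records the side of every face in the bag, the partition of these faces into components, and a counter bounded by $r$ where needed. There are $r^{O(dr)}$ states per bag. □

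## 5. Learning substitutable plane graph languages

### 5.1. Substitutable languages

With anchors, Definitions 5.3 and 5.5 of [5] take the following form.

**Definition 5.1. (Substitutability)**
A language $L$ is *substitutable* if $C[G],C[G'],C'[G]\in L$ implies $C'[G']\in L$.

We write $G\equiv G'$ if $C[G]\in L\iff C[G']\in L$ for all $C$. This relation is a congruence for gluing. From now on $L$ is substitutable, so two discs that share a context in $L$ are congruent. In particular, every yield of $A$ is congruent to $G_A$.

**Example 5.2.** Let $T_j$ consist of $j+1$ nested triangles, consecutive ones being joined by three edges that form three quadrilaterals. The language of all $T_j$ has a PGG of width 5, which adds one quadrilateral at a time.

It is substitutable. Suppose that $C[G]=T_a$, $C[G']=T_b$ and $C'[G]=T_c$. If the central triangle is in $C$, rigidity gives $b=a$ and $G'=G$. Otherwise, up to rotation, $C$ is positioned by the outer triangle and $G$ by the central one, and $C'[G']=T_{b+c-a}$.

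Now one column of quadrilaterals, together with any subset of the next column, is a disc. So $T_j$ has at least $2^j$ patterns, with $O(j)$ boundary lengths, and the language does not have polynomial rank.

The next theorem describes the languages that have few small graphs. It is proved in Appendix A.

**Theorem 5.3. (Sparse languages)**
There are absolute constants $c_1,c_2$ such that the following holds with $b=n^{c_1}$, $\ell=n^{c_2}\ge b^{17}$ and $N=|L_\ell|$. If $N<n^r$, then every graph of $L$ is a member of a $b$-system whose members all belong to $L$, and whose number $d$ of rings satisfies $d\le3r$ and $n^d\le N^3$.

### 5.2. Examples as advice

We use the following case of the expander theorem of Guruswami, Umans and Vadhan [10]. For $2\le K\le2^{k}$, there is a bipartite graph with $2^k$ left vertices, left degree $D=k^{O(1)}$ and at most $D^2K^2$ right vertices, in which every set $U$ of at most $K$ left vertices has at least $D|U|/2$ neighbours. Neighbours are computable in time $k^{O(1)}$.

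**Lemma 5.4.** There is an algorithm that, given $\ell$ and a sample $S$ of size $m$, lists binary strings in time $(m+\ell)^{O(1)}$, with the following guarantee. For every set $\mathcal T$ of $N$ graphs of size at most $\ell$ and every $w\in\{0,1\}^\ell$, there is a set $S_w\subseteq\mathcal T$ of size $\ell^{O(1)}$ such that, whenever $S\supseteq S_w$, either $w$ is listed or $N\le(m+\ell)^{O(1)}$.

**Proof:**
Take the strings of length at most $\ell$ as left vertices, with $k=\ell+1$. Let $D=\ell^{O(1)}$ be a power of two that bounds the degrees for all $K$. For each power of two $K$ with $2\le K\le2^k$, view the right vertices as elements of the field $\mathbb F$ of order $D^2K^2$. This field can be constructed in deterministic polynomial time [17].

Read the canonical code of a graph $W$, preceded by a 1, as a polynomial $p_W$ over $\mathbb F_2$. An element $z\in\mathbb F$ is *witnessed* if $p_W(z)=p_{W'}(z)$ for two distinct graphs of $S$. Counting roots, at most $Z=m^{O(1)}$ elements are witnessed. A string is *accepted* if all its neighbours are witnessed. For each $K$, the algorithm explores the strings all of whose prefixes are accepted, and lists those of length $\ell$. It abandons this $K$ if it meets more than $2Z$ accepted strings.

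If $N\le4D^2$ there is nothing to prove. Otherwise take the largest $K$ with $D^2K^2<N$. By the pigeonhole principle, every $z\in\mathbb F$ is witnessed by two graphs of $\mathcal T$. Let $S_w$ contain such a pair for each neighbour of each prefix of $w$. Then all prefixes of $w$ are accepted.

If $K>2Z$ or $K=2^k$, at most $2Z$ strings are accepted, since $2Z+1$ of them would have more than $Z$ neighbours. So $w$ is listed. In the remaining case, the maximality of $K$ gives $N\le4D^2K^2\le16D^2Z^2$. □

### 5.3. The learner

A *marked graph* is a graph with a laminar family of cycles. A finite set $M$ of marked graphs defines a PGG $\mathcal G(M)$ as follows.

Extend each family to a parse by Lemma 2.1, and consider the discs bounded by its cycles, with every choice of anchor. Relate two discs if they are isomorphic or if their contexts are isomorphic. The non-terminals are the classes $\lceil G\rceil$ of the generated equivalence, and the axioms are the classes of whole graphs. Each face gives lexical rules and each split gives productions, one for each choice of anchors. The construction takes polynomial time.

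The learner builds $M$ within a time budget $T$. It works on sorted canonical codes, so its output depends only on the set of examples.

**Algorithm 1: Learning with a budget**

**Input:** A sample $LS$ of size $m$ and an integer $T$
**Output:** A plane graph grammar

1. Set $M\leftarrow\{(W,\emptyset):W\in LS\}$.
2. For all integers $2\le r\le n\le m$ and $0\le d\le3r$, put $b=n^{c_1}$ and $\ell=n^{c_2}$. Run each of the following procedures for at most $T$ steps.
   - **ADVICE.** Read each string listed by Lemma 5.4 as a list of marked graphs. Add to $M$ those that are well formed and whose graph is in $LS$.
   - **SEARCH.** Add each $W\in LS$ of size at most $n$, with every laminar family of at most three cycles of length at most $r$.
   - **PUMP.** Starting from the graphs of $LS$ of size at most $\ell$, compute the closure $\mathcal K$ under Proposition 4.1, discarding the graphs of size greater than $\ell$. Add each $V\in\mathcal K$ with the empty family and with every family listed by Proposition 4.2. For each cycle of such a family, with $V=C[G]$, find all the ways of writing a graph of $\mathcal K$ as $C[R[G]]$ with $R$ a ring. Add this graph with the two boundaries of $R$.
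3. Return $\mathcal G(M)$.

### 5.4. Identification in the limit

As in [5], a finite set $CS\subseteq L$ is *characteristic* if the learner returns a grammar for $L$ whenever $CS\subseteq LS\subseteq L$. The size of a set of graphs is the sum of their sizes.

#### 5.4.1. Time complexity

The loop has $O(m^3)$ iterations, and each adds $O(T)$ symbols to $M$. So Algorithm 1 runs in time $(mT)^{O(1)}$ on every input.

#### 5.4.2. The hypothesis is not too large

**Theorem 5.5.** For every $T$ and every $LS\subseteq L$, we have $LS\subseteq L(\mathcal G(M))\subseteq L$.

**Proof:**
Every graph of $M$ is derived along its parse, which gives the first inclusion. Every graph of $M$ is in $LS$ or comes from it by substitutions, so it belongs to $L$. Hence the discs of one class are congruent. Since $\equiv$ is a congruence, induction on derivations shows that every yield of $\lceil G\rceil$ is congruent to $G$. For an axiom, the trivial context shows that this yield belongs to $L$. □

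#### 5.4.3. The hypothesis is large enough

**Construction of a characteristic sample.** For every $B\ge n$, either $L$ has total size less than $B$, or it has a subset of size between $B$ and $2B$. Indeed, if some graph has size at least $B$, its sequence of expansions passes through a graph of size between $B$ and $B+n$. Otherwise we can collect graphs one at a time. *Padding to $B$* means adding this subset, or all of $L$ in the first case.

Let $w$ encode the marked graphs $(W_\rho,\Gamma_\rho)$. Enlarging $c_2$ if necessary, we may give it length exactly $\ell$. Let $CS$ consist of the graphs $W_\rho$ and of the set $S_w$ of Lemma 5.4 for $\mathcal T=L_\ell$, padded to $n$. Its size is $n^{O(1)}$.

**Convergence.** The first lemma is the completeness argument of [2, 5].

**Lemma 5.6.** If $M$ contains all the $(W_\rho,\Gamma_\rho)$, then $L\subseteq L(\mathcal G(M))$.

**Proof:**
For a rule $\rho$ of $A$, both $G_A$ and $H_\rho$ occur in the context $C_A$, so $\lceil G_A\rceil=\lceil H_\rho\rceil$. Thus $A\mapsto\lceil G_A\rceil$ maps rules to rules and axioms to axioms. □

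**Lemma 5.7.** There is an absolute constant $c$ such that Algorithm 1 returns a grammar for $L$ whenever $CS\subseteq LS\subseteq L$ and $T\ge2^{cr^2\log r}m^c$.

**Proof:**
If $LS=L$, Theorem 5.5 suffices. Otherwise $m\ge n$, so the loop reaches the true values of $r$ and $n$, and $\ell=m^{O(1)}$. If ADVICE lists $w$, Lemma 5.6 applies. By Lemma 5.4, we may therefore assume that $N=|L_\ell|\le m^{O(1)}$.

If $N\ge n^r$, then SEARCH takes time $m^{O(1)}n^{O(r)}=m^{O(1)}$. It terminates, and Lemma 5.6 applies again.

Suppose that $N<n^r$. An expansion by a rule $\rho$ of $A$ is an instance of Proposition 4.1, with $W_1=C_A[G_A]$ and $W_2=W_\rho$. Expansions do not decrease sizes, so $\mathcal K=L_\ell$. This set is computed in time $r^{O(r)}m^{O(1)}$.

Take any graph of $L$, and write it as $W(y)$ using Theorem 5.3. For the corresponding $d$, we have
$$(dr)^{O(dr)}=2^{O(r^2\log r)}\qquad\text{and}\qquad \ell^{2d}\le N^{6c_2}=m^{O(1)}.$$
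The decompositions $C[R[G]]$ are found in polynomial time by rigidity. Hence PUMP terminates for this $d$.

Put $\bar y_i=\min(y_i,E)$ and $V=W(\bar y)$. Then $V\in L_\ell$, and $y-\bar y$ is supported on the heavy indices. Let $(\gamma'_i)$ and $(D'_i)$ be given by Proposition 4.2, and write $V=C_i[G_i]$ at $\gamma'_i$. The graph $C_i[D'_i[G_i]]$ is a member of the system of size at most $b^{17}$, so it is in $\mathcal K$. It is added to $M$ with the two boundaries of $D'_i$.

It follows that $\lceil G_i\rceil=\lceil D'_i[G_i]\rceil$, and that this non-terminal derives the ring $D'_i$ around itself. In the derivation of $V$ along the parse that extends $(\gamma'_i)$, apply this loop $y_i-\bar y_i$ times at $\gamma'_i$. The result is $W(y)$. □

We can now state the main result.

**Theorem 5.8.** Consider the substitutable languages generated by plane graph grammars, and let $s$ and $\tau$ be the size and the thickness of the target in binary normal form.

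1. There is a set-driven learner that, given a bound $r$ on the width, identifies them from positive data in time $2^{O(r^2\log r)}m^{O(1)}$, with characteristic sets of size $(s\tau)^{O(1)}$.
2. There is a set-driven learner that identifies all of them from positive data in time $m^{O(1)}$, with characteristic sets of size $2^{O(r^2\log r)}(s\tau)^{O(1)}$, where $r$ is the width of the target.

All implicit constants are absolute. Both learners always return a PGG whose language contains the sample and is contained in the target.

**Proof:**
For the first learner take $T=2^{cr^2\log r}m^c$. For the second take $T=m^{c+1}$, and pad $CS$ to $\max(n,2^{cr^2\log r})$. Apply Theorem 5.5 and Lemma 5.7. □

### 5.5. The dependence on the width is necessary

**Theorem 5.9.** Suppose that a learner returning PGG identifies the same class, possibly given $r$, in time polynomial in $m+r$ and with characteristic sets polynomial in $s+\tau+r$. Then $\mathcal P=\mathcal{NP}$. If both bounds hold up to a factor $2^{r^{o(1)}}$, then the Exponential Time Hypothesis fails. Both statements hold even for languages of simple graphs.

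**Proof:**
Hamiltonicity is $\mathcal{NP}$-complete for 3-connected cubic planar graphs [7]. Take such a graph with $k$ vertices, and replace each vertex by a triangle. In each triangle, choose a *special* edge that is not on the outer face. A cycle can traverse a triangle only once, and any two of its corners are joined within it by a path through its special edge. So some cycle contains all special edges if and only if the original graph is Hamiltonian.

Let $U_j$ be obtained by replacing each special edge by a *bundle* of $j+1$ paths of length two, which creates $j$ quadrilaterals. Give pairwise distinct labels, independent of $j$, to the darts of the other inner faces. In each bundle, label all the quadrilaterals in the same way with four labels used nowhere else. Pendant paths of distinct lengths realize these labels, so $|U_j|$ is polynomial in $k+j$. All cycles have length at most $r=4k$.

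Suppose that $C[G]=U_a$, $C[G']=U_b$ and $C'[G]=U_c$, and let $\gamma$ be the boundary of $G$ in $U_a$. There are two cases.

- *Some bundle has no path in $\gamma$.* Then this bundle and its two neighbouring faces lie on one side of $\gamma$. If they lie in $C$, the labels and rigidity force $b=a$ and $G'=G$. If they lie in $G$, they force $c=a$ and $C'=C$. So $C'[G']$ is $U_c$ or $U_b$.
- *Every bundle has a path in $\gamma$.* This path is unique, since two paths of a bundle already form a cycle. So the original graph is Hamiltonian. By rigidity, $G'$ is $G$ with $b-a$ more quadrilaterals in each bundle, and $C'$ is $C$ with $c-a$ more. So $C'[G']=U_{b+c-a}$.

Thus $\{U_j:j\ge0\}$ is substitutable. If the original graph is not Hamiltonian, all its subsets are substitutable too.

If the graph is Hamiltonian, then $U_j=C[D^j[G]]$, where $D$ has one quadrilateral per bundle. By Lemma 2.1, the infinite language has a PGG of width at most $r$, with size and thickness polynomial in $k$. Its characteristic set is therefore contained in $S=\{U_0,\dots,U_J\}$ for a fixed polynomial $J=J(k)$. On input $S$, the learner returns an infinite language.

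If the graph is not Hamiltonian, then $S$ is itself a substitutable language with a PGG of width at most $r$. It contains its own characteristic set, so the learner returns a finite language.

A PGG generates an infinite language exactly when it has a useful recursive non-terminal, and this is decidable in polynomial time. The first statement follows. Under the weaker bounds, the same procedure decides Hamiltonicity in time $2^{k^{o(1)}}$, which gives the second. □

## 6. Discussion

Substitutability alone suffices to learn plane graph grammars in polynomial time. Time and data are both polynomial as long as $r^2\log r=O(\log(s\tau))$. In general, under the Exponential Time Hypothesis, the best dependence on the width is exponential in a power of $r$. We have not determined this power.

The result has limits. The degrees of our polynomials are large, and we have not tried to reduce them. The characteristic set contains examples that serve as advice, which the criterion of [5] permits. We do not know whether the graphs $W_\rho$ alone suffice within the same running time. The hypothesis may have larger width than the target, and we make no claim about the cost of parsing with it.

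## A. Proof of Theorem 5.3

In this appendix, *small* means bounded by $n^{O(1)}$, with an absolute exponent. These exponents do not depend on $c_2$, which is chosen last, so that all the small graphs of $L$ considered below belong to $L_\ell$.

Put $K=n^2$. Since $N<n^r$, there are fewer than $2^K$ pairs made of a graph of $L_\ell$ and an outer dart. By rigidity, we obtain the following principle.

**(P)** Among $2^K$ small discs that complete one small context into graphs of $L$, two are isomorphic.

### A.1. Aligned rings

A ring $R$ is *neutral* for $A$ if $R[G_A]\equiv G_A$. Products of neutral rings are neutral. If $R$ is neutral and $R[G]\equiv G_A$, then $G$ and $G_A$ share a context, so $G\equiv G_A$. We call this *cancellation*.

Fix a small straight neutral ring $D$. A ring $R$ *respects* $D$ if every vertex or edge shared by the two boundaries of $D$ is shared, at the same position, by those of $R$. Then $R$ has one part $R_\sigma$, possibly without faces, for each seam $\sigma$ of $D$. It is *aligned* if each $R_\sigma$ is isomorphic to $X_\sigma[\sigma,g\sigma]$ for some translation $g$.

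Let $D^\omega$ be the infinite product of copies of $D$. If $R$ is aligned, then $RD^\omega\cong D^\omega$. The converse follows from the next observation.

Suppose that $R_\sigma$, followed by at least $(|D|+5)^4$ cells, embeds in $X_\sigma$ with its outer side on $\sigma$. By Lemma 2.3, the embedding of these cells extends to an automorphism $g$. Let $X^+$ be the half-strip after $\sigma$, and let $I$ be the image of $R_\sigma$. The function $\mathbf 1_I+\mathbf 1_{gX^+}-\mathbf 1_{X^+}$ on faces does not change across any edge, so it is constant. Its values at the two ends show that $g$ is a translation and that the constant is zero. Thus $I=X_\sigma[\sigma,g\sigma]$.

**Lemma A.1.**

1. Every small neutral ring $R$ that respects $D$ is aligned.
2. An expansion performed inside a region $X_\sigma[P,Q]$ turns it into $X_\sigma[P,gQ]$ for some translation $g$.

**Proof:**
(1) Put $F_1=RD^{(|D|+5)^4}$ and $F_0=D^{|F_1|+1}$. Apply (P) to the products of $K$ factors $F_0$ or $F_1$, filled with $G_A$. After removing the common prefix of two isomorphic products, we get $F_0[G]\cong F_1[G']$ for some discs $G,G'$. The part of $F_1$ along $\sigma$ is connected, and it has fewer faces than the part of $F_0$ has cells. So it embeds in the latter, and the observation applies.

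(2) Conjugating by a power of $t_\sigma$, we may assume that the expanded disc lies in the first $j$ cells after $\sigma$, with $j$ small. Performing the expansion in $D^j$ gives a small neutral ring, which is aligned by (1). Hence the modified strip is isomorphic to $X_\sigma$, by a map that is the identity near one end and a translation $g$ near the other. By rigidity, it is the identity before $P$ and equals $g$ after $Q$. □

### A.2. Loops

A *loop* at $A$ is a ring that $A$ derives around itself. It is neutral. Its derivation consists of a spine and of side trees. A vertex or edge of the boundary of $A$ is *permanent* if it lies on the hole of every loop at $A$.

Products of loops are loops, so every loop permutes the permanent positions. By planarity it preserves their cyclic order. A loop is *good* if it fixes all of them, which is the case as soon as it fixes one permanent vertex.

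**Lemma A.2.** Every good loop $\Omega$ has the form $R_1^{y_1}\cdots R_h^{y_h}R_0$, where $h$ is small, all the $R_i$ are small and neutral, and $R_1,\dots,R_h$ are wide.

**Proof:**
*A reference ring.* A non-permanent vertex or edge is removed from the boundary by some small loop. To see this, shorten the spine while keeping track of the current non-terminal and the position of this element, and use smallest side trees. A product of at most $2r$ such loops removes all non-permanent elements. Some power of it, of exponent at most $r$, is good. This power $D$ is small and straight, and every good loop respects it.

*Every good loop is aligned.* Along the spine of a good loop at $A$, call *state* the current non-terminal, together with the position of one chosen permanent vertex if there is any. There are at most $sr$ states. For each state $u$, choose short spines $p_u$ from the initial state to $u$ and $q_u$ back to it, with smallest side trees. Take them empty for the initial state.

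Let $a$ be one spine step from $u$ to $u'$, with a smallest side tree. By Lemma A.1(1),
$$p_u\,a\,q_{u'}D^\omega\cong D^\omega\cong p_u\,q_uD^\omega.$$
Rigidity gives $a\,q_{u'}D^\omega\cong q_uD^\omega$. By induction along the spine, every good loop with smallest side trees is aligned. Lemma A.1(2) extends this to arbitrary side trees.

*Factorization.* If $D$ has no pole, then $\Omega=X_\sigma[\sigma,g\sigma]$. Factor out as many copies of $R_1=D^{r+2}$ as fit before $g\sigma$. The remainder $R_0$ is small, because $g\sigma$ has at most $r$ edges. It is neutral by cancellation.

Suppose now that $D$ has a pole. By (S1), an aligned ring $R$ is determined by the vector $z(R)$ of the sizes of its parts, and $z$ is additive. Undo the expansions in the side trees of $\Omega$, and then repeatedly delete a short piece of spine between two equal states. Each step leaves a good loop or the trivial ring, and decreases $z$ by a small nonnegative vector. So $z(\Omega)=\sum_v\mu_vv$, where each $v\ne0$ is such a difference.

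By [4], a nonnegative integer combination of vectors of $\mathbb Z^k$, with entries bounded by $B$ in absolute value, can be rewritten using at most $2k\log(4kB)$ of them. We may thus assume that the number of distinct $v$ is small.

Put $p=(r+2)|D|$ and $q=(r+2)p$. A translation of size at least $p$ moves a seam off itself, except at its poles. Hence $pv$ is the vector of a straight aligned ring, and $qv$ is that of a wide ring $R_v$. If $v=z(\Omega')-z(\Omega'')$, then $\Omega'^{\,q}\cong\Omega''^{\,q}R_v$, so $R_v$ is neutral by cancellation.

Write $\mu_v=qy_v+\mu'_v$, with $0\le\mu'_v<2q$, and with $\mu'_v\ge q$ whenever $y_v>0$. Each coordinate of $\sum_v\mu'_vv$ is at least $p$ or equals that of $z(\Omega)$. So this vector belongs to a small aligned ring $R_0$. We have $\Omega\cong(\prod_vR_v^{y_v})R_0$, and $R_0$ is neutral by cancellation. □

### A.3. Frequent non-terminals

Derivations without loops may still be exponentially large, so branching must be controlled as well. Let $J$ be a sufficiently large fixed power of $n$. A non-terminal is *frequent* if it has two non-isomorphic yields and labels $J$ pairwise incomparable nodes in some derivation tree from an axiom.

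**Lemma A.3.** Every yield of a frequent non-terminal $A$ has the form $R^y[G_0]$, where $R$ is small, wide and neutral, and $G_0\equiv G_A$ is small.

**Proof:**
Put $G=G_A$. The first expansion that changes $G$ gives a disc $G'\equiv G$, not isomorphic to $G$, of size at most $2n$. Shortening the paths between the $J$ nodes gives a small graph of $L$ with $J$ occurrences of $G$ that share no face.

*Two common vertices.* Let $e$ be a sufficiently large fixed power of $n$, and let $k=K(e+1)+1$. We look for $k$ occurrences whose pairwise vertex intersections all equal one set $F$. Start with $F=\emptyset$, and take a maximal family of occurrences that are disjoint outside $F$. If it has fewer than $k$ members, then every other occurrence contains one of its at most $kr$ boundary vertices outside $F$. Add the most popular of them to $F$, and keep only the occurrences that contain it. Three occurrences cannot share three vertices, since $K_{3,3}$ is not planar. So for $J$ large enough, the process succeeds with $|F|\le2$.

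If $|F|\le1$, the faces outside these occurrences are connected. By rigidity, replacing different subsets of the occurrences by $G'$ would give $2^k$ distinct graphs with a marked outer dart, which is too many. Hence $F=\{u,v\}$, and the occurrences lie side by side between $u$ and $v$.

*A partial translation.* Use every $(e+1)$-th occurrence as a switch between $G$ and $G'$, and apply (P). At the first switch on which two isomorphic results differ, we obtain a disc $V$ between $u$ and $v$ that begins both with $GM$ and with $G'M$. Here juxtaposition denotes gluing side to side, and $M$ is the region up to the next switch. It contains $e$ occurrences of $G$.

The two copies of $M$ do not start at the same dart of $u$, for otherwise rigidity would give $G\cong G'$. Let $t$ be the isomorphism from the earlier copy to the later one. It advances the darts at $u$ by at most $2n$ positions. For a path $P$ from $u$ to $v$ in its domain, let $V_P$ be the part of $V$ before $P$. Then $V_P$ and $V_{tP}$ differ by the exchange of $G$ and $G'$. So they are congruent, and their sizes differ by at most $2n$.

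A path from $u$ to $v$ with at most $r$ edges cannot cross $r$ occurrences, since each crossing uses an interior vertex. Let $P$ and $Q$ be the two sides of the $(r+1)$-th occurrence in the domain of $t$. We can then iterate $t$ on $P$ until its first dart reaches the last $r$ occurrences.

Some $t^aP$ with $1\le a\le r^2$ is internally disjoint from $P$. Otherwise, by the pigeonhole principle on pairs of interior vertices, some $t^a$ with $1\le a\le r^2$ would fix an interior vertex of $P$. This vertex would lie on all the paths $t^{aj}P$. But for $e$ large enough, one of them starts more than $2r$ occurrences after $P$, and so is internally disjoint from it.

*A neutral cell.* The region $Y$ between $P$ and $t^aP$ is an open cell of size at most $2nr^2$. Its images under the powers of $t^a$ cover the occurrence between $P$ and $Q$. Thus $G\cong X[P,Q]$, where $X$ is the strip of $Y$.

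Replacing $V_P$ by the congruent disc $V_PY$ has the same effect as replacing this occurrence of $G$ by $YG$. Hence $YG\equiv G$. So the straight ring $D$ whose only cell is $Y$, placed along $P$, is neutral.

By Lemma A.1(2), every yield of $A$ has the form $X[P,gQ]$. Factor out copies of $R=D^{r+2}$ as long as a disc remains. This disc $G_0$ is small, and it is congruent to $G$ by cancellation. □

### A.4. Building a system

Take a derivation tree of a graph of $L$. Prune it at the topmost nodes whose label is frequent or has only one yield. The unpruned nodes form a tree with fewer than $sJ$ leaves, hence with a small number of branching nodes and unbranched paths.

Each such path splits into at most $s$ segments whose labels lie in one strongly connected component of the grammar. Along a segment, track one permanent vertex of its first label, if there is any. The part between two visits of the same state is a good loop. Jumping each time to the last visit of the current state, we cut the segment into at most $sr$ good loops and $sr$ single steps.

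Apply Lemma A.2 to these loops. Apply Lemma A.3 to the pruned subtrees that lie outside them and have a frequent label. The other pruned subtrees outside the loops have small yields. Keep in the base graph one copy of each ring that has a positive exponent, so that the cycles are distinct.

This writes the given graph as $W(y)$ for an $a$-system, with $a$ small. All its members belong to $L$, because the rings are neutral and $\equiv$ is a congruence.

### A.5. Reducing the number of rings

We use Section 2 with $a$ in place of $b$, so that $E=2a^{14}$. Call $i$ *large* if $y_i\ge2E$. Among the vectors $y$ that give our graph, choose one with the fewest large indices. Let $\bar y$ be $y$ with its large coordinates replaced by $E$, and put $V=W(\bar y)$. This graph is small. In what follows, $x$ and $z$ are supported on the large indices.

Call $z\ne0$ a *relation* if its entries are at most $a^2$ in absolute value, and $W(\bar y+x)\cong W(\bar y+x+z)$ whenever $x\ge0$ and $x+z\ge0$. There is no relation. Otherwise, repeatedly adding $z$ or $-z$ to $y$ would bring a large coordinate below $2E$, while all of them remain at least $E$.

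Take a selection among all the maximal stacks of $V$. By Lemma 2.7, every heavy seam of a large index lies deep in a selected stack. In $W(\bar y+x)$, a selected stack $\Pi$ becomes a region $\Pi(x)$ of the same strip, by (S2). Its size has increased by a linear form $\lambda_\Pi(x)$. We keep only the stacks for which this form is nonzero.

*The graph depends only on $\lambda(x)$.* For stacks with a pole, this is (S1). Suppose that a stack without poles contains the seams of two large indices. Take two consecutive ones, with translations $t_1,t_2$ oriented alike. As $t_2$ has at most $a$ orbits of darts and translations act freely, $t_1^i=t_2^j$ for some $1\le i\le a$. Comparing sizes gives $1\le j\le a^2$, and (S2) then provides a relation. So such a stack contains a single seam of a large index, and $\lambda_\Pi(x)$ determines the insertion.

*The graph nearly determines $\lambda(x)$.* Take a selection among all the maximal stacks of $W(\bar y+x)$, in a way that depends only on its isomorphism class. It has at most $a$ members. Let $\Pi'$ be the one given by Lemma 2.7 for a seam of a large index in $\Pi(x)$. Apart from at most $a+1$ cells at its end, $\Pi(x)$ is a stack, and $\Pi'$ contains the core of this stack by Lemma 2.5.

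Conversely, the core of $\Pi'$ lies in $\Pi(x)$. If not, it meets one of the two end cells inherited from $\Pi$. By Lemma 2.5 these cells avoid the cores of the runs of $V$, so they are at distance more than $a^{13}$ from all heavy seams. The $2a^6+1$ cells of $\Pi'$ centred on the meeting point therefore form a stack of $V$. Its core meets an end cell of $\Pi$, contrary to Lemma 2.5.

It follows that $|\Pi'|$ and $|\Pi|+\lambda_\Pi(x)$ differ by at most $a^8$. So the graph $W(\bar y+x)$ leaves at most $q=3a^9$ possible values for each $\lambda_\Pi(x)$.

*Counting.* Let $k$ be the rank of $\lambda$. Choose $k$ large indices and $k$ stacks that give an invertible submatrix. Let $x$ range over $\{0,\dots,nq-1\}^k$ on these indices. The graphs $W(\bar y+x)$ are small and belong to $L$, and each arises from at most $q^k$ vectors. Hence $N\ge n^k$, and in particular $k<r$.

Suppose that there are $3k+1$ large indices, and let $x$ range over $\{0,\dots,a\}^{3k+1}$ on them. Each $\lambda_\Pi(x)$ is at most $a^3$, and the $k$ chosen coordinates determine $\lambda(x)$. Since $(a+1)^{3k+1}>(a^3+1)^k$, two vectors have the same image. Their difference is a relation, which is impossible.

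So there are $d\le3k$ large indices. Absorb the other rings into the base graph, with their exponents, which are less than $2E$. The base graph remains small. We obtain a $b$-system with $b=n^{c_1}$ for an absolute constant $c_1$. It has the given graph as a member, all its members belong to $L$, and it satisfies $d\le3r$ and $n^d\le N^3$. □
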